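# A Square-Root Discount on Offline Data Is Optimal in Query-Based Collaborative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In query-based collaborative reinforcement learning (Zhang et al., 2026), a learner holds offline trajectories from an MDP with $S$ states and horizon $H$. It may also query state–time pairs, at which a collaborator picks the action. The known query bound compares the learner with a quadratic surrogate of the optimal cost, evaluated at an offline sample size that is discounted by a factor as large as $HS$. We compare the learner with the optimal cost itself, that of the best valid certification procedure tailored to the instance. At constant confidence, up to logarithms and a burn-in of order $1/\epsilon$, our algorithm needs $\sqrt{HS}$ times the trajectories and $HS$ times the queries of that procedure, on every instance. We prove that both factors are optimal, and our bound also implies the earlier one. The main tool is a finite-confidence lower bound, built by randomly perturbing the optimistic action at each state.

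## 1 Introduction

Logged data often leave some decisions unresolved. Zhang et al. (2026) model one remedy: the learner asks a simulator about chosen state–time pairs, and a collaborator with a fixed policy supplies the action. Their main result (Theorem 6.3) states that, given $n_0$ offline trajectories, the number of queries is at most

$$
\widetilde O\big(T_{\mathrm{LQ},\,n_0/L_\epsilon}\big)+\mathrm{poly}\cdot\widetilde O\big(1/(\epsilon\vee\Delta_{\min})\big). \tag{1}
$$

Here $T_{\mathrm{LQ},n}$ is a local quadratic approximation to an asymptotic lower bound. Both $L_\epsilon$ and the factor hidden in the first term contain the logarithm of the number of near-optimal policies, which can be $HS\log A$ with $A$ actions.

The discount $L_\epsilon$ matters because offline data cannot be replaced. If the collaborator never plays a relevant action, then $T_{\mathrm{LQ},n}$ is infinite below some threshold. A discount can thus turn a solvable instance into one on which (1) says nothing. We ask:

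*How many more trajectories and queries does a learner need than a procedure designed for the very instance it faces?*

**Contributions.** Let $B^\star(\epsilon,n)$ be the smallest query budget with which any valid procedure certifies an $\epsilon$-optimal policy on the given instance from $n$ trajectories. For a constant failure probability, our results read as follows.

- **A finite-confidence lower bound.** On every instance, a Gaussian-width design value lower bounds $B^\star$, at a loss of $\widetilde O(\sqrt{HS})$ in trajectories and $\widetilde O(HS)$ in queries (Theorem 4.1).
- **A stronger query bound.** One algorithm satisfies both (1) and
$$N_q\le \widetilde O(HS)\,B^\star\big(\epsilon,\ n_0/\widetilde O(\sqrt{HS})\big)+\mathrm{poly}\cdot\widetilde O\big(1/(\epsilon\vee\Delta_{\min})\big)$$
(Theorem 6.3). For the accuracy reachable with unlimited queries, the discount is $\widetilde O(1+\sqrt U)$, where $U\le HS$ counts the pairs at which the collaborator omits an action (Theorem 6.2).
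- **Optimality of both factors.** No algorithm improves on $\sqrt{HS}$ or on $HS$ by more than logarithms (Theorem 6.4). The dependence of both factors on the confidence level is also tight.

## 2 Related Work

**Identification with offline data.** The closest work is Zhang et al. (2026), which to our knowledge contains the only earlier guarantees for this model. We take from it the model, the use of fresh offline folds, a sample floor in every row, and the infinite-budget stopping test. Agrawal et al. (2023) treat best-arm identification with offline data at high confidence. Wagenmaker and Pacchiano (2023) treat linear MDPs with online trajectories, and separate verifiable from unverifiable learning. For online policy identification, see Al-Marjani et al. (2023), Narang et al. (2024), and Kone and Jamieson (2026).

**Gaussian-width designs.** Replacing a union bound by a gap-normalized Gaussian width is due to Katz-Samuels et al. (2020), and our allocation rule adapts theirs to MDPs. Their width lower bound concerns non-interactive maximum likelihood, whereas ours applies to all adaptive procedures. Maiti et al. (2026) study the power of adaptivity in linear bandits, and Chandak et al. (2026) use width designs in linear bandits with offline data.

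**Learning versus verification.** Goldwasser et al. (2021) introduced PAC verification. Mutreja and Shafer (2023) proved that verification takes $\Omega(\sqrt d/\epsilon^2)$ samples in the worst case for a class of VC dimension $d$. Like theirs, our lower bound uses random-sign mixtures (Ingster and Suslina, 2003; Paninski, 2008). The new step is a mixture that works around an arbitrary MDP, changes only one action per state–time pair, and withstands adaptive queries.

## 3 Setup

**Tabular MDPs.** The MDP $\mathcal M$ has $S$ states, $A\ge2$ actions, horizon $H$ and a known initial distribution. A *row* is a triple $x=(h,s,a)$. It produces a reward $R\in[0,1]$ with mean $r_x$ and an independent next state $S'\sim P_x$. Their joint law is $\nu_x$.

Candidate policies are deterministic. We write $d^\pi_x$ for occupancies, $V_h^\pi$ and $V_h^\star$ for value functions, and $V^\pi$ for the initial value. Fix an optimal policy $\pi^\star$ and put

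$$D(\pi,\pi')=V^\pi-V^{\pi'},\quad \Delta(\pi)=D(\pi^\star,\pi),\quad \Pi_\eta=\{\pi:\Delta(\pi)\le\eta\},\quad \Delta_{\min}=\min_{\pi\ne\pi^\star}\Delta(\pi).$$

The action gaps and row variances are

$$\mathrm{gap}_x=V_h^\star(s)-r_x-P_xV^\star_{h+1},\qquad \sigma_x^2=\mathrm{Var}_{\nu_x}\big(R+V^\star_{h+1}(S')\big)\le H^2/4 .$$

**Offline data and the collaborator.** The learner receives $n_0$ independent trajectories of an unknown, possibly randomized policy $\mu$. A query at $(h,s)$ draws action $a$ with probability $q_x=\pi^c_h(a\mid s)$ and returns it with a sample from $\nu_x$. As in the main development of Zhang et al., $\pi^c$ is known.

Let $p$ be the smallest positive $q_x$, and let $\mathcal U=\{x:q_x=0\}$. Let $U$ be the number of pairs $(h,s)$ containing a row of $\mathcal U$. For an allocation $m\in\mathbb R_+^{H\times S}$, put $|m|=\sum_{h,s} m_{hs}$ and $(mq)_x=m_{hs}q_x$.

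**The goal: competing with the best sound procedure.** A procedure outputs a policy $\widehat\pi$ and a certificate $\widehat\epsilon\in[0,H]$, where $\widehat\epsilon=H$ means giving up. It is *sound* if $\mathbb P(\Delta(\widehat\pi)>\widehat\epsilon)\le\delta$ for every choice of the row laws. Define

$$
B^\star(\eta,n)=\min\left\{B:\ \begin{array}{l}\text{some sound procedure with }\lfloor n\rfloor\text{ trajectories and at most }B\text{ queries}\\ \text{outputs }\widehat\epsilon\le\eta\text{ on }\mathcal M\text{ with probability at least }1-\delta\end{array}\right\},
$$

with $\min\varnothing=\infty$. The procedure may be adaptive and may be designed with full knowledge of $\mathcal M$ and $\mu$. The function $B^\star$ is nonincreasing in both arguments.

Throughout, $\delta\le1/20$, $\epsilon\in(0,H]$, and

$$\ell=\log(1/\delta),\quad \iota=\log(2HSA),\quad \beta=\ell+\iota,\quad \bar\epsilon=\epsilon\vee\Delta_{\min},\quad K=1+\log_2(H/\bar\epsilon).$$

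Our results involve three factors:

$$L_{\rm off}=1+\iota\sqrt{HS/\ell},\qquad L_{\rm lim}=1+\iota\sqrt{U/\ell},\qquad L_{\rm q}=1+\iota HS/\ell .$$

The letters $C,c$ denote positive universal constants. The constants $C_F,C_0,C_1$ are universal, sufficiently large, and fixed in that order. Operations on vectors, including the product $\circ$, are coordinatewise.

## 4 A Width That Guides Algorithm Design

Two policies need only be compared to the accuracy $b_\eta(\pi,\pi')=\eta+\Delta(\pi)+\Delta(\pi')$. This suggests the seminorm

$$\|\xi\|_{(\eta)}=\max_{y\in\mathcal Y_\eta}\langle y,\xi\rangle,\qquad \mathcal Y_\eta=\Big\{\frac{d^\pi-d^{\pi'}}{b_\eta(\pi,\pi')}\Big\}_{\pi,\pi'} .$$

For noise levels $u\ge0$ and a standard Gaussian vector $g$, let

$$w_\eta(u)=\mathbb E\|u\circ g\|_{(\eta)},\qquad v_\eta(u)=\max_{y\in\mathcal Y_\eta}\|y\circ u\|_2,\qquad \Omega_\eta(u)=w_\eta(u)+\sqrt\ell\,v_\eta(u).$$

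For row counts $N$, possibly with infinite entries, write $\Omega_\eta[N]=\Omega_\eta(\sigma/\sqrt N)$. Put $\lambda_\eta=\log(eH/\eta)$ and $F_\eta=C_FH^4S\iota\beta\lambda_\eta/\eta$. The *width design value* is

$$T_{\rm W}(\eta,n)=\inf\big\{|m|:\ \Omega_\eta[nd^\mu+mq+F_\eta]\le1\big\}.$$

**Theorem 4.1 (Finite-confidence lower bound).** *For every instance, $\eta\in(0,H]$ and $n\ge0$:*

1. $T_{\rm W}(\eta,\,C\lambda_\eta L_{\rm off}\,n)\le C L_{\rm q}\,B^\star(\eta,n)$.
2. *If $B^\star(\eta,n)<\infty$, then $T_{\rm W}(\eta,\,C\lambda_\eta L_{\rm lim}\,n)<\infty$.*

**Where the square root comes from.** Suppose $HS$ rows are perturbed, each with signal-to-noise ratio $\theta<1$. A fixed perturbation reveals information $HS\theta$. With random signs, data spread over all these rows reveal only about $HS\theta^2$. Offline data cannot be steered, so they incur this loss. Queries avoid it by concentrating on a few rows.

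**Relation to the local quadratic benchmark.** Zhang et al. define

$$\Gamma_x(\pi,\bar\pi)=\mathrm{Var}_{\nu_x}\Big(d_x^\pi\big(R+V^\pi_{h+1}(S')\big)-d_x^{\bar\pi}\big(R+V^{\bar\pi}_{h+1}(S')\big)\Big).$$

Their $T_{{\rm LQ},n}$ is the infimum of $|m|$ over allocations $m$ and policies $\bar\pi\in\Pi_\epsilon$ such that

$$2\sum_x\frac{\Gamma_x(\pi,\bar\pi)}{nd^\mu_x+(mq)_x}\le\big(\epsilon-D(\pi,\bar\pi)\big)^2\qquad\text{for all }\pi\neq\bar\pi. \tag{2}$$

Here $0/0=0$, and the right side is required to be positive.

**Proposition 4.2 (The width refines the union bound).** *If $\epsilon\le\eta\le H$ and $L\ge72(\ell+\log|\Pi_{\sqrt\eta/2}|)$, then $T_{\rm W}(\eta,n)\le L\,T_{{\rm LQ},n/L}$.*

## 5 Algorithm Overview

Epoch $k=1,2,\dots$ uses the parameters

$$\eta_k=H2^{1-k},\qquad \kappa_k=C_0\sqrt k,\qquad f_k=\kappa_kF_{\eta_k}.$$

**Splitting the offline data.** Each epoch receives two new folds of $\lfloor n_0/(6k^{3/2})\rfloor$ trajectories. The first fold is used only through its row counts $\widetilde N_k$. The planned counts for an allocation $m$ are $N_k(m)=\widetilde N_k+mq$. Let $N_k^\infty$ equal $\widetilde N_k$ on $\mathcal U$ and $\infty$ elsewhere.

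**Epoch-wise iteration.** Start with an arbitrary policy $\widehat\pi_0$ and the criterion $\widehat\Omega_1\equiv0$. Epoch $k$ has four steps.

1. *Limit test.* If $\min_xN^\infty_{k,x}<f_k$ or $\widehat\Omega_k[N_k^\infty]>4/\sqrt{\kappa_k}$, return $(\widehat\pi_{k-1},\eta_k)$.
2. *Design.* Choose $m$ minimizing $|m|$ subject to $N_k(m)\ge f_k$ and $\widehat\Omega_k[N_k(m)]\le5/\sqrt{\kappa_k}$. Query each pair $\lceil m_{hs}\rceil$ times.
3. *Estimation.* Pool the second fold with these answers, and keep the first $\lceil N_{k,x}(m)/2\rceil$ observations of each row. Give up if some row has too few. Form the empirical MDP $\widehat{\mathcal M}_k$, with optimal policy $\widehat\pi_k$ and policy gaps $\widehat\Delta_k$.
4. *Stopping.* If $\widehat\Delta_k(\pi)>\eta_k/4$ for all $\pi\ne\widehat\pi_k$, return $(\widehat\pi_k,0)$. Otherwise, if $\eta_{k+1}\le\epsilon$, return $(\widehat\pi_k,\eta_{k+1})$.

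The next criterion $\widehat\Omega_{k+1}$ is $\Omega_{\eta_{k+1}}$ computed in $\widehat{\mathcal M}_k$. In it, $\sigma_x$ is replaced by the sample standard deviation $\widehat\sigma_x$ of $R+\widehat V^\star_{h+1}(S')$ over the kept observations.

## 6 Theoretical Guarantees

Let $N_q$ be the total number of queries. Theorems 6.1–6.3 hold together on one event of probability at least $1-\delta$.

**Stopping and correctness.**

**Theorem 6.1 (Soundness and width complexity).** *Put $n=n_0/(24C_0K^2)$.*

1. *The algorithm stops within $K$ epochs, and $\Delta(\widehat\pi)\le\widehat\epsilon$.*
2. $N_q\le CK^{3/2}\Big(\sup_{\bar\epsilon\le\eta\le\sqrt{H\bar\epsilon}}T_{\rm W}(\eta,n)+HSF_{\bar\epsilon}/p\Big)$.
3. *Let $\eta\in[\epsilon,H]$ and $\bar\eta=\eta\vee\Delta_{\min}$. If $T_{\rm W}(\bar\eta,n)<\infty$ and $nd^\mu\ge F_{\bar\eta}$ on $\mathcal U$, then $\widehat\epsilon\le\eta$.*

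Set $\Lambda=C_1K^3$. Say that the offline data *cover level $\eta$* if $n_0d^\mu_x\ge\Lambda F_{\eta\vee\Delta_{\min}}$ for all $x\in\mathcal U$. This asks for $\widetilde O(H^4S/\eta)$ observations in each unsupported row, and it is vacuous under full support. The algorithm of Zhang et al. must pass a test of the same kind, with a threshold of order at least $H^4S^2/\eta$, to reach resolution $\eta$.

**Theorem 6.2 (Nearly reaching the true certification limit).** *Let $\eta\in[\epsilon,H]$, and suppose the offline data cover level $\eta$. If $B^\star\big(\eta,\,n_0/(\Lambda L_{\rm lim})\big)<\infty$, then $\widehat\epsilon\le\eta$.*

Theorem 6.2 of Zhang et al. reaches the local quadratic threshold with a discount of $\widetilde O(HS)$, even when $U=1$.

**Collaborator-query complexity.** Put $\epsilon_\circ=(H\bar\epsilon)^{1/4}/2$ and $L_\Pi=\ell+\log|\Pi_{\epsilon_\circ}|$.

**Theorem 6.3 (Main result).** *On every instance,*

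$$
N_q\le\Lambda\min\Big\{L_{\rm q}\,B^\star\Big(\epsilon,\frac{n_0}{\Lambda L_{\rm off}}\Big),\ \ L_\Pi\,T_{{\rm LQ},\,n_0/(\Lambda L_\Pi)}\Big\}+\frac{\Lambda HSF_{\bar\epsilon}}{p}.
$$

*If the minimum is finite and the offline data cover level $\epsilon$, then $\Delta(\widehat\pi)\le\widehat\epsilon\le\epsilon$.*

The additive term is $\widetilde O(H^5S^2/(p\bar\epsilon))$. The second entry of the minimum gives (1), because $\Pi_{\epsilon_\circ}$ is contained in the policy class that defines $L_\epsilon$ (Appendix A.4). The first entry is new. When $\ell\ge HS$, it shows that the algorithm is instance-optimal in both resources, up to the burn-in and to logarithms that do not depend on $\delta$.

The gain over (1) can be a full factor $HS$ in offline data. Take $A=2$, uniform initial state, transitions and $\mu$, and a collaborator that plays only action $0$. Let every reward equal $1/2$, except for a Bernoulli$(1/2)$ reward in one unsupported row. All $2^{HS}$ policies are optimal, and $T_{{\rm LQ},n}=\infty$ for $n<1/(S\epsilon^2)$. So (1) is infinite until $n_0\gtrsim H/\epsilon^2$. In contrast, $T_{\rm W}(\eta,n)=0$ for $n\ge2\ell/(S\eta^2)$. For small $\epsilon$, Theorem 6.1 therefore certifies with $n_0=\widetilde O(1/(S\epsilon^2))$.

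**Optimality of the two factors.**

**Theorem 6.4 (Matching lower bounds).** *Let $A=2$, $HS\ge\ell$ and $\epsilon\le c(HS)^{-3}$. There is a finite family of MDPs with the following properties.*

1. *Let $\mu$ be uniform, and let the collaborator always play action $0$. Every member has $B^\star(\epsilon,n)=0$ for $n\ge C\sqrt{HS\ell}\,H/\epsilon^2$, and $T_{{\rm LQ},n}=0$ for $n\ge8H/\epsilon^2$. Yet every algorithm with $n_0\le cH^2S/\epsilon^2$ and any number of queries has $\mathbb P(\Delta(\widehat\pi)>\epsilon)\ge1/3$ on some member.*
2. *Let $\pi^c$ be uniform and $n_0=0$. Every member has $B^\star(\epsilon,0)\le C\ell H^2/\epsilon^2$. Yet every algorithm with at most $cH^3S/\epsilon^2$ queries has $\mathbb P(\Delta(\widehat\pi)>\epsilon)\ge1/3$ on some member.*

At sufficiently small inverse-polynomial $\epsilon$, the burn-in terms are negligible and $\Lambda$ is polylogarithmic in $HS$. Hence any comparison with $B^\star$ must lose $\Omega(\sqrt{HS/\ell})$ in trajectories and $\Omega(HS/\ell)$ in queries. Spending more of one resource does not reduce the factor on the other. Part 1 also shows why the benchmark had to change: relative to $T_{\rm LQ}$, every algorithm has a worst-case discount of $\Omega(HS)$.

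**Remark 6.5 (Some coverage condition is necessary).** Without one, the offline discount must be $\Omega(S/\ell)$ already for $H=1$. Appendix A.5 gives the example.

## 7 Summary

We determined, up to logarithms, the price of not knowing the instance in query-based collaborative reinforcement learning. It is a factor $1+\sqrt{HS/\ell}$ in offline trajectories and $1+HS/\ell$ in queries. We have not optimized the logarithms or the burn-in, and we make no claim about running time. An unknown collaborator policy and a misspecified simulator are not treated here.

## A Proofs of Main Results

The proofs use facts (P1)–(P3), (T1)–(T5) and Lemmas B.1–B.3 from Appendix B. We write $\gamma_\eta=\eta/(1000H^3)$. The vector $\zeta$ has independent uniform signs.

### A.1 Proof of Theorem 4.1

We may assume $B=B^\star(\eta,n)<\infty$. Fix a procedure attaining it. Let $m^0$ be its expected allocation on $\mathcal M$, so $|m^0|\le B$. Put

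$$\gamma=\gamma_\eta,\qquad f=\beta/\gamma,\qquad N^0=nd^\mu+m^0q+f,\qquad u^0=\sigma/\sqrt{N^0}.$$

For admissible $\xi$, let $\mathcal M_\xi$ be the MDP of Lemma B.2, with policy gaps $\Delta_\xi$ and value differences $D_\xi$.

**Step 1: $\sqrt\ell\,v_\eta(u^0)\le10$.** Suppose not. Let $y$, associated with the pair $(\pi,\pi')$, attain $v=v_\eta(u^0)$. Set $\tilde\xi_x=\sqrt\ell\,y_x(u^0_x)^2/(3v)$. Then

$$\langle y,\tilde\xi\rangle>10/3,\qquad \sum_xN_x^0\tilde\xi_x^2/\sigma_x^2=\ell/9 .$$

Since $N^0\ge f$, we have $\tilde\xi_x^2\le\gamma\sigma_x^2$. The truncation $\xi$ of $\tilde\xi$ is admissible and satisfies $\langle y,\xi\rangle\ge3$. By Lemma B.1, every policy $\bar\pi$ has

$$\Delta_\xi(\bar\pi)+\Delta_{-\xi}(\bar\pi)\ge D_\xi(\pi,\bar\pi)+D_{-\xi}(\pi',\bar\pi)\ge\langle d^\pi-d^{\pi'},\xi\rangle-\tfrac{17}{16}\big(\Delta(\pi)+\Delta(\pi')\big)-\tfrac\eta8>2\eta .$$

So for one choice of sign, the event $\{\widehat\epsilon\le\eta<\Delta_{\pm\xi}(\widehat\pi)\}$ has probability at least $(1-\delta)/2$ under $\mathcal M$. By soundness, it has probability at most $\delta$ under $\mathcal M_{\pm\xi}$.

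The chain rule, as in Kaufmann et al. (2016), bounds the divergence from the first experiment to the second by $\sum_xN^0_x\,\mathrm{KL}(\nu_x\|\nu_x^{\pm\xi})\le\ell/9$. Then (T4) gives $\ell/9\ge0.475\ell-\log2$, which is false for $\ell\ge\log20$.

**Step 2: from the procedure to a test.** Define

$$G(\xi)=\max_\pi\big\{\langle d^\pi-d^{\pi^\star},\xi\rangle-2\Delta(\pi)\big\}\ge0 .$$

Consider the following experiment under $\mathcal M_\xi$.

- For each row, reveal a stack of $\bar N_x=\lfloor2nd_x^\mu+f\rfloor$ independent observations.
- Reveal an independent Gaussian vector $Y=\xi+u^0\circ g$.
- Simulate $\lfloor n\rfloor$ trajectories of $\mu$ from the stacks, rejecting if a stack runs out. Run the procedure on them, and answer its queries with fresh samples.

Let $\widehat y=(d^{\widehat\pi}-d^{\pi^\star})/b_\eta(\widehat\pi,\pi^\star)$. The test accepts if $\widehat\epsilon\le\eta$, $\Delta(\widehat\pi)\le\eta$ and $\langle\widehat y,Y\rangle\le15$. Occupancies and gaps here are those of $\mathcal M$.

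The vector $g$ is independent of $\widehat y$. By Step 1, each tail of $\langle\widehat y,u^0\circ g\rangle$ beyond $\pm15$ has probability at most $\delta$. Under $\mathcal M$, (T1) shows that some stack runs out with probability at most $\delta$. Together with the procedure's success and soundness, this gives

$$\mathbb P_{\mathcal M}(\text{reject})\le4\delta. \tag{3}$$

Under $\mathcal M_\xi$, outside an event of probability $2\delta$, acceptance implies both $\Delta_\xi(\widehat\pi)\le\eta$ and $\langle\widehat y,\xi\rangle\le30$. The first uses soundness and (T5). By Lemma B.1, it gives $\langle d^\pi-d^{\widehat\pi},\xi\rangle\le\frac{17}{16}(\eta+\Delta(\pi))$ for all $\pi$. The second gives $\langle d^{\widehat\pi}-d^{\pi^\star},\xi\rangle\le60\eta$. Adding them yields $G(\xi)\le62\eta$. Therefore

$$G(\xi)>62\eta\quad\Longrightarrow\quad\mathbb P_{\mathcal M_\xi}(\text{reject})\ge1-2\delta. \tag{4}$$

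**Step 3: a prior on alternatives.** For part 1, take $J=HS$ and

$$\theta=\frac{\sqrt{\ell/J}}{1000\lambda_\eta},\qquad N^1=\frac{nd^\mu+f}{\theta}+\frac{1000B}{\ell}\,q .$$

For part 2, take $J=U$, use the same formulas on $\mathcal U$, and set $N^1=\infty$ elsewhere. We may assume $U\ge1$ there, since otherwise $T_{\rm W}$ is always finite. In both cases we claim that

$$\mathbb E\big\|\sigma\circ\zeta/\sqrt{N^1}\big\|_{(\eta)}\le251. \tag{5}$$

Suppose not. Since $9/N^1\le9\theta/f\le\gamma$, we may let $3u$ be the truncation of $3\sigma/\sqrt{N^1}$. Then $\mathbb E\|u\circ\zeta\|_{(\eta)}\ge250$. The definition of $G$ gives

$$\|\xi\|_{(\eta)}\le2+\frac{G(\xi)+G(-\xi)}{\eta},$$

so $\mathbb EG(u\circ\zeta)\ge124\eta$.

Let $\xi(z)$ be the sparse perturbation of Lemma B.3. It is admissible, it depends only on the signs at the $J$ pairs where $u$ can be nonzero, and $\mathbb EG(\xi(z))\ge124\eta$. Also $G(\xi(z))\le2H\|\xi(z)\|_\infty\le H^2\sqrt\gamma\le H$. Hence

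$$\mathbb P\big(G(\xi(z))>62\eta\big)\ge62\eta/H\ge e^{-\lambda_\eta}.$$

Draw $z$ conditionally on this event, and let $\mathbb P_1$ be the resulting mixture of experiments. By (3), (4) and (T4),

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_{\mathcal M})\ge0.9(\ell-\log4)-\log2\ge\ell/5. \tag{6}$$

**Step 4: the mixture is hard to detect.** Number the $J$ pairs in order of decreasing stage, and let $\rho_j=\mathbb E[z_j\mid z_{<j}]$ under the prior. The prior has divergence at most $\lambda_\eta$ from the uniform law. The chain rule and Pinsker's inequality give $\sum_j\mathbb E\rho_j^2\le2\lambda_\eta$.

Let $O_j$ consist of the stacks and the coordinates of $Y$ at pair $j$. Given $z$, the $O_j$ are independent, and the law of $O_j$ depends only on $z_{\le j}$. The chain rule and convexity therefore bound the divergence of $(O_j)_j$ by

$$\sum_j\mathbb E\,\mathrm{KL}\big(\mathbb P_1(O_j\in\cdot\mid z_{<j})\,\big\|\,\mathbb P_{\mathcal M}(O_j\in\cdot)\big).$$

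Given $z_{<j}$, the perturbed row $x$ at pair $j$ is fixed. Let $\mathcal L_{\pm}$ be the likelihood ratios of $O_j$ for $z_j=\pm1$. Lemma B.2 and the Gaussian moment generating function give $\mathbb E_{\mathcal M}[\mathcal L_s\mathcal L_{s'}]\le e^{ss'\tau_j}$ for signs $s,s'$, where

$$\tau_j=\frac{9(\bar N_x+N_x^0)u_x^2}{\sigma_x^2}\le27\theta+\frac{9\ell\,m^0_j}{1000B}.$$

The last term is absent if $B=0$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the $j$th divergence is at most $\log(\cosh\tau_j+\rho_j^2\sinh\tau_j)$. As a function of $\tau\ge0$, this expression is nondecreasing, $1$-Lipschitz, and at most $\tau^2/2+\rho_j^2\tau$. Thus the stacks and $Y$ contribute at most

$$\tfrac12J(27\theta)^2+54\theta\lambda_\eta+0.009\ell\le0.064\ell .$$

Given these observations and $z$, each query contributes at most $\max_x9q_x/N^1_x\le9\ell/(1000B)$, because only one row per pair is perturbed. By convexity, the rest of the experiment contributes at most $0.009\ell$. The total is below $\ell/5$, which contradicts (6). This proves (5).

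**Step 5: conclusion.** Let $N=400N^0+10^6\iota N^1$. Step 1, (5), (P1) and (P3) give

$$\Omega_\eta[N]\le0.251\sqrt2+0.5<1 .$$

For part 1 and $C_F$ large, we have $N\le C\lambda_\eta L_{\rm off}\,nd^\mu+mq+F_\eta$ with $m=400m^0+10^9\iota B/\ell$. This allocation has $|m|\le CL_{\rm q}B$.

For part 2, we have $N\le C\lambda_\eta L_{\rm lim}\,nd^\mu+F_\eta$ on $\mathcal U$. By (P1) and (P2), a sufficiently large finite allocation is then feasible. ∎

### A.2 Proof of Proposition 4.2

Let $(m,\bar\pi)$ satisfy (2) at sample size $n/L$. Put $N=nd^\mu+Lmq+F_\eta$ and $u=\sigma/\sqrt N$. It suffices to show that $\Omega_\eta(u)\le1$.

Write $E^\pi_h=V_h^\star-V_h^\pi\in[0,H]$. The triangle inequality for standard deviations gives

$$|d_x^\pi-d_x^{\bar\pi}|\,\sigma_x\le\sqrt{\Gamma_x(\pi,\bar\pi)}+d_x^\pi\,\mathrm{sd}_{P_x}(E^\pi_{h+1})+d_x^{\bar\pi}\,\mathrm{sd}_{P_x}(E^{\bar\pi}_{h+1}).$$

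Since $\mathbb E^\pi[E^\pi_{h+1}(S_{h+1})]\le\Delta(\pi)$, we have $\sum_x(d^\pi_x)^2\,\mathrm{Var}_{P_x}(E^\pi_{h+1})\le H^2\Delta(\pi)$. Combining this with (2) and $\Delta(\bar\pi)\le\epsilon\le\eta$ yields

$$\|(d^\pi-d^{\bar\pi})\circ u\|_2\le\big(\eta+\Delta(\pi)\big)\,\omega,\qquad \omega=\frac1{\sqrt{2L}}+\frac{2H}{\sqrt{\eta F_\eta}} .$$

Hence $v_\eta(u)\le2\omega$.

Let $\Pi'=\Pi_{\sqrt\eta/2}$. By the Gaussian maximal inequality, pairs within $\Pi'$ contribute at most $2v_\eta(u)\sqrt{\log|\Pi'|}$ to $w_\eta(u)$. All other pairs have $b_\eta\ge\sqrt\eta/2$, so they contribute at most $2H^2\sqrt{2\iota/(\eta F_\eta)}$. Using $\ell+\log|\Pi'|\le HS\beta$, we obtain

$$\Omega_\eta(u)\le6\sqrt{\frac{\ell+\log|\Pi'|}{2L}}+\frac{15}{\sqrt{C_F}}\le1. \qquad ∎$$

### A.3 Proof of Theorem 6.1

Put $\ell_k=\ell+\log(10k^2)\le C\sqrt k\,\ell$ and $\beta_k=\ell_k+\iota$. In Steps 1–3, the constants $C$ do not depend on $C_0$.

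**Step 1: the good event.** At each epoch we impose six events, each with conditional failure probability at most $e^{-\ell_k}$. These probabilities sum to less than $\delta$. Write $N=N_k(m)\ge f_k$ for the chosen design and $N'=\lceil N/2\rceil$.

The first two events are (T1) with $t=\beta_k$, in all rows, for the first fold and for the pooled counts. On them, each row has at least $\frac35N_x-5\beta_k\ge N'_x$ pooled observations, so the algorithm does not give up. For $k\le K$, they also give

$$\widetilde N_{k,x}+f_k\ge\frac{n_0d_x^\mu}{8k^{3/2}}\ge3\kappa_knd_x^\mu. \tag{7}$$

The counts $N'$ are fixed before the second fold and the queries are seen, so (T5) applies. Let $\xi_x=\widehat r_x-r_x+(\widehat P_x-P_x)V^\star_{h+1}$.

The next three events are the bounds (T2), with $\varphi=R+V^\star_{h+1}(S')$ and $t=2\beta_k$, for all rows and next states. They make $\widehat{\mathcal M}_k$ $\gamma_k$-close to $\mathcal M$ in the sense of Lemma B.1, where

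$$\gamma_k=\frac{C\eta_k}{C_0H^4}\le\gamma_{\eta_k}.$$

Together with the value bound in Lemma B.1, they also give $|\widehat\sigma_x-\sigma_x|\le3H^2\sqrt{\gamma_k}$.

The sixth event is (T3) for $\|\xi\|_{(\eta_k)}$ with $t=\ell_k$. The summands are bounded by $2H/(\eta_kf_k)$, and the variance is at most $2v_{\eta_k}(\sigma/\sqrt N)^2$.

To bound the mean, let $X_{x,i}$ be the centered samples of $\varphi$. Gaussian symmetrization gives

$$\mathbb E\|\xi\|_{(\eta_k)}\le\sqrt{2\pi}\,\mathbb E\,w_{\eta_k}(\tilde u),\qquad \tilde u_x=\frac{(\sum_iX_{x,i}^2)^{1/2}}{N'_x}.$$

By Bernstein's inequality, $\mathbb P(\sum_iX_{x,i}^2>2N'_x\sigma_x^2+H^2t)\le e^{-t}$. Hence $\mathbb E\max_x(\tilde u_x-2\sigma_x/\sqrt{N_x})_+\le CH\sqrt\iota/f_k$. By (P1) and (P2), the sixth event therefore implies

$$\|\xi\|_{(\eta_k)}\le Ck^{1/4}\,\Omega_{\eta_k}[N]+C/C_0. \tag{8}$$

We now prove by induction that every completed epoch satisfies

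$$|\widehat D_k(\pi,\pi')-D(\pi,\pi')|\le b_{\eta_k}(\pi,\pi')/8\qquad\text{for all }\pi,\pi'. \tag{9}$$

Applied to the pairs $(\widehat\pi_k,\pi)$ and $(\pi^\star,\pi)$, this gives

$$|\widehat\Delta_k(\pi)-\Delta(\pi)|\le(\eta_k+\Delta(\pi))/8. \tag{10}$$

**Step 2: the estimated criterion is accurate.** We claim that for all count vectors $N\ge f_k$,

$$\Omega_{\eta_k}[N]\le2\widehat\Omega_k[N]+\kappa_k^{-1/2},\qquad \widehat\Omega_k[N]\le2\Omega_{\eta_k}[N]+\kappa_k^{-1/2}. \tag{11}$$

For $k=1$, this follows from (P2). For $k\ge2$, (10) at epoch $k-1$ puts each estimated denominator within $[\frac12,\frac32]$ times $b_{\eta_k}$. For the numerators, Lemma B.1 gives

$$\big\|(\widehat d^\pi-\widehat d^{\pi'})\circ\widehat\sigma-(d^\pi-d^{\pi'})\circ\sigma\big\|_1\le8H^3\sqrt{\gamma_{k-1}} .$$

This changes either criterion by at most $16H^3\sqrt{\beta\gamma_{k-1}}/(\eta_k\sqrt{f_k})\le C/\sqrt{C_0\kappa_k}$. So (11) holds for large $C_0$.

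**Step 3: induction and stopping.** The design constraint and (11) give $\Omega_{\eta_k}[N]\le11/\sqrt{\kappa_k}$. For large $C_0$, (8) then yields $\|\xi\|_{(\eta_k)}\le1/16$. Lemma B.1 now gives (9).

By (10), $\Delta(\widehat\pi_k)\le\eta_k/7\le\eta_{k+1}$ and $\widehat\Delta_k(\pi^\star)\le\eta_k/8$. So every certificate the algorithm can return is correct.

If $\Delta_{\min}\ge\eta_{k+1}$, then $\widehat\pi_k=\pi^\star$, every other policy has $\widehat\Delta_k\ge5\eta_k/16$, and the algorithm stops. It also stops if $\epsilon\ge\eta_{k+1}$. Hence every epoch entered has $\eta_k\ge\bar\epsilon$, that is, $k\le K$. This proves part 1.

**Step 4: the number of queries.** Suppose the limit test is passed at epoch $k$. By (P1) and (P2), the uniform allocation

$$m_{hs}=\big(16\kappa_kH^4\beta/\eta_k^2+f_k\big)/p$$

is feasible. So the design exists, and epochs with $\eta_k>\sqrt{H\bar\epsilon}$ cost at most $C\kappa_kHSF_{\bar\epsilon}/p$.

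For the other epochs, let $m'$ be feasible for $T_{\rm W}(\eta_k,n)$, and set $m=\kappa_km'+2f_k/p$. Using (7), and $\widetilde N_k\ge f_k$ on $\mathcal U$, we get

$$N_k(m)\ge f_k,\qquad N_k(m)\ge\tfrac12\kappa_k\,(nd^\mu+m'q+F_{\eta_k}).$$

By (11), $\widehat\Omega_k[N_k(m)]\le(2\sqrt2+1)/\sqrt{\kappa_k}$, so $m$ is feasible. The epoch therefore costs at most $\kappa_kT_{\rm W}(\eta_k,n)+3HSf_k/p$. Summing over $k\le K$ proves part 2.

**Step 5: no early stop.** Assume the hypotheses of part 3, and consider an epoch with $\eta_k\ge\bar\eta$. On $\mathcal U$ we have $f_k\le\kappa_knd^\mu$, so (7) gives

$$\widetilde N_k\ge2\kappa_knd^\mu\ge\kappa_k(nd^\mu+F_{\bar\eta})\ge f_k .$$

Since $T_{\rm W}(\bar\eta,n)<\infty$, (P1) gives $\Omega_{\eta_k}[N_k^\infty]\le\kappa_k^{-1/2}$. By (11), the limit test is passed.

A stop at the limit test thus has $\Delta_{\min}\le\eta_k<\bar\eta$, which forces $\widehat\epsilon=\eta_k<\eta$. Every other stop has $\widehat\epsilon\le\epsilon\le\eta$. ∎

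### A.4 Proofs of Theorems 6.2 and 6.3

Let $n$ be as in Theorem 6.1. For $\eta\in[\bar\epsilon,H]$ we have $\lambda_\eta\le K$. For $C_1$ large, Theorem 4.1(1) and monotonicity give

$$T_{\rm W}(\eta,n)\le CL_{\rm q}\,B^\star\big(\epsilon,\ n_0/(\Lambda L_{\rm off})\big).$$

If also $\eta\le\sqrt{H\bar\epsilon}$, then $\sqrt\eta/2\le\epsilon_\circ$, and Proposition 4.2 gives

$$T_{\rm W}(\eta,n)\le72L_\Pi\,T_{{\rm LQ},\,n_0/(\Lambda L_\Pi)}.$$

Parts 2 and 3 of Theorem 6.1 now yield Theorem 6.3. Theorem 6.2 follows from Theorem 4.1(2) at level $\eta\vee\Delta_{\min}$, together with Theorem 6.1(3).

It remains to compare policy classes. Zhang et al. define $L_\epsilon$ through $\Pi_{6H2^{-k_0}}$, where $k_0=\lceil\sqrt{K_\star}\rceil$ and $K_\star=\lceil\log_2(6H/\bar\epsilon)\rceil+1$. We have $k_0\le K_\star/4+2$ and $\bar\epsilon\le24H2^{-K_\star}$. Hence $\epsilon_\circ\le1.5H2^{-K_\star/4}\le6H2^{-k_0}$. ∎

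### A.5 Proofs of Theorem 6.4 and Remark 6.5

Let $\alpha=8\epsilon/H$. For $z\in\{\pm1\}^{H\times S}$, the MDP $\mathcal M^z$ has uniform initial state and uniform transitions. Its rewards are Bernoulli, with mean $1/2$ for action $0$ and $1/2+\alpha z_{hs}$ for action $1$. A policy is $\epsilon$-optimal exactly when it is wrong on at most $1/8$ of the pairs.

**Learning is hard.** We use Assouad's method. Flipping one sign changes one row, by divergence at most $C\alpha^2$.

In part 1, the query answers do not depend on $z$, so neighbouring experiments have divergence at most $C\alpha^2n_0/S$. In part 2, with budget $B$, their divergence averaged over the flipped pair is at most $C\alpha^2B/(HS)$. For small $c$, the average total variation is at most $0.1$ in both cases.

The expected fraction of wrong pairs under a uniform $z$ is then at least $0.45$. So the average success probability is at most $0.55/0.875<2/3$.

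**The surrogate.** Each value function varies by at most $2\alpha$ across states, so $\Gamma_x\le S^{-2}$. In part 1, $d_x^\mu=1/(2S)$. With $m=0$ and $\bar\pi=\pi^\star$, the left side of (2) is at most $8H/n$.

**Certification reduces to testing.** Fix $\mathcal M=\mathcal M^z$. We construct a procedure that either outputs $(\pi^\star,\epsilon)$ or gives up. Let $(r',P')$ be the unknown true model, and put $e=r'-r$, $\gamma=\gamma_\epsilon$ and $M=2HS$.

The procedure first takes $N_1=\lceil CS\beta/\gamma\rceil$ observations from each row. It gives up unless, in every row,

$$\big\|\sqrt{\widehat P_x}-\sqrt{P_x}\big\|_2\le\sqrt\gamma/2,\qquad |\widehat r_x-r_x|\le\sqrt\gamma/4 .$$

By (T2), with probability $1-\delta/3$ this check passes if the true model is $\mathcal M$, and passes only if the true model is $\gamma$-close to $\mathcal M$. For a $\gamma$-close model, Lemma B.1 bounds the suboptimality of $\pi^\star$ by

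$$\frac{\|e\|_1}{S}+2H\alpha\sqrt\gamma+\frac\epsilon{16}\le\frac{\|e\|_1}{S}+\frac\epsilon2 .$$

It therefore suffices to test $e=0$ against $\|e\|_1/M>a:=\epsilon/(4H)$, with both error probabilities at most $\delta/3$.

**Testing with offline data.** Let $N=\lceil C'\sqrt{\ell/M}/a^2\rceil$ for a large constant $C'$. Form two independent estimates $\widehat e,\widehat e'$ of $e$, each from $N$ further observations per row.

Their errors $W_x,W'_x$ are independent, centered and sub-Gaussian with variance proxy $1/(4N)$. Hence $\mathbb E\exp(tW_xW'_x)\le\exp(t^2/(16N^2))$ for $|t|\le2N$. Since $\ell\le M$, Chernoff bounds give, with probability $1-\delta/3$,

$$\big|\langle\widehat e,\widehat e'\rangle-\|e\|_2^2\big|\le C\|e\|_2\sqrt{\ell/N}+C\sqrt{M\ell}/N\le\tfrac14\|e\|_2^2+\tfrac14Ma^2 .$$

The alternative has $\|e\|_2^2>Ma^2$, so the threshold $Ma^2/2$ separates the hypotheses.

The bound on $\epsilon$ ensures $N\ge N_1$. Under $\mathcal M$, (T1) shows that $16SN\le C\sqrt{HS\ell}\,H/\epsilon^2$ trajectories supply $3N$ observations in every row with probability $1-\delta/3$. The procedure gives up if they do not. By (T5) it is sound, which proves part 1.

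**Testing with queries.** We use Levin's multi-scale sampling strategy (see Goldreich, 2017). One trial does the following for each integer $j$ with $0\le j\le\log_2(4/a)$:

- Draw $3^{j+1}$ rows uniformly and independently.
- Estimate $e_x$ in each from $\lceil C(j+1)4^{-j}/a^2\rceil$ fresh observations.
- Raise a flag if some estimate exceeds $2^ja/8$ in absolute value.

By Hoeffding's inequality, with probability $0.9$ all estimates in the trial are accurate to their thresholds $2^ja/8$. So under $e=0$, a flag has probability at most $0.1$.

For the alternative, note that

$$|e_x|\le\frac a4+\sum_{j\ge0}\frac{2^ja}{4}\,\mathbf 1\{|e_x|>2^ja/4\}.$$

If $\|e\|_1/M>a$, then for some $j$ at least a fraction $3^{-j}$ of the rows have $|e_x|>2^ja/4$. A flag then has probability at least $0.9-\exp(-3)>0.8$.

One trial uses $O(a^{-2})$ observations, and a majority vote over $C\ell$ trials has error at most $\delta/3$. Including the first check, the procedure needs $N_{\rm tot}\le C\ell H^2/\epsilon^2$ observations. Each query returns the desired action with probability $1/2$, so $4N_{\rm tot}$ queries suffice with probability $1-\delta/3$. Otherwise the procedure gives up. This proves part 2. ∎

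**Proof of Remark 6.5.** Take $H=1$, uniform states, three actions and $\epsilon\le1/8$. The collaborator plays action $0$, which pays $0$. The behavior policy plays actions $1$ and $2$ uniformly. At each state, one of these pays $1$ and the other pays Bernoulli$(1-8\epsilon)$.

A tailored procedure certifies $\pi^\star$ if every logged reward of $\pi^\star$ equals $1$. In any model where $\pi^\star$ is not $\epsilon$-optimal, each trajectory violates this with probability greater than $\epsilon/2$. So $B^\star(\epsilon,\lceil2\ell/\epsilon\rceil)=0$.

Swapping the two actions at one state changes the law of the data by at most $8\epsilon n_0/S$ in total variation. The Assouad argument above then shows that every learner fails with probability at least $1/3$ on some such instance when $n_0\le S/(80\epsilon)$. ∎

## B Technical Lemmas

**Properties of the width.**

- **(P1)** The functions $w_\eta$ and $v_\eta$ are positively homogeneous, subadditive, and nonincreasing in $\eta$. They are convex and even in each coordinate, hence nondecreasing in each coordinate of $u\ge0$. The same holds for $u\mapsto\mathbb E\|u\circ\zeta\|_{(\eta)}$.
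- **(P2)** We have $\|y\|_1\le2H/\eta$ on $\mathcal Y_\eta$, and $\mathbb E\|g\|_\infty\le\sqrt{2\iota}$. Hence $\|\xi\|_{(\eta)}\le2H\|\xi\|_\infty/\eta$ and $\Omega_\eta(u)\le4H\sqrt\beta\,\|u\|_\infty/\eta$.
- **(P3)** Conditioning on $|g|$ and using (P1) gives $w_\eta(u)\le\sqrt{2\iota}\,\mathbb E\|u\circ\zeta\|_{(\eta)}$.

**Standard tools.**

- **(T1)** By Bernstein's inequality, a sum $Z$ of independent Bernoulli variables satisfies $|Z-\mathbb EZ|\le\mathbb EZ/4+3t$ with probability at least $1-2e^{-t}$.
- **(T2)** Take $N\ge2$ independent observations of a row, $t\ge1$, a state $s'$, and a fixed function $\varphi$ with values in $[0,b]$. Each of the following fails with probability at most $2e^{-t}$:
  - $|\widehat P_x(s')^{1/2}-P_x(s')^{1/2}|\le C\sqrt{t/N}$ (Bernstein);
  - the sample mean of $\varphi$ is within $Cb\sqrt{t/N}$ of its mean (Hoeffding);
  - the sample standard deviation of $\varphi$ is within $Cb\sqrt{t/N}$ of its standard deviation (Maurer and Pontil, 2009, Theorem 10).
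- **(T3)** Let $Z=\max_y\sum_i\psi_{y,i}(X_i)$ be a finite maximum, with independent $X_i$. Suppose the summands are centered and bounded by $b$ in absolute value, and each sum has variance at most $V$. Then $Z\le2\mathbb EZ+\sqrt{2Vt}+4bt$ with probability at least $1-e^{-t}$. This follows from Theorem 1.1 of Klein and Rio (2005).
- **(T4)** For any event $E$, $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log(1/\mathbb P'(E))-\log2$.
- **(T5)** Trajectories and query answers can be generated by giving each row an independent i.i.d. stack and reading its next entry at each visit. For a number $N$ fixed in advance, the first $N$ observations of a row, when they exist, are the first $N$ entries of its stack. We define concentration events on the stacks.

For a model $\mathcal M'=(r',P')$, put $\xi_x=r'_x-r_x+(P'_x-P_x)V^\star_{h+1}$. Call $\mathcal M'$ *$\gamma$-close* to $\mathcal M$ if every row has $\|\sqrt{P'_x}-\sqrt{P_x}\|_2^2\le\gamma$ and $|\xi_x|\le H\sqrt\gamma$.

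**Lemma B.1 (Linearization).** *If $\mathcal M'$ is $\gamma$-close to $\mathcal M$ with $\gamma\le\gamma_\eta$, then for all $\pi,\pi'$ and $h$,*

$$\|d'^\pi-d^\pi\|_1\le2H\sqrt{H\gamma},\qquad \|V'^\star_h-V_h^\star\|_\infty\le H^2\sqrt\gamma,$$

$$\big|D'(\pi,\pi')-D(\pi,\pi')-\langle d^\pi-d^{\pi'},\xi\rangle\big|\le b_\eta(\pi,\pi')/16 .$$

*Proof.* Let $\mathbb P,\mathbb P'$ be the laws of the state sequence under $\pi$ in the two models. Their Hellinger affinity is at least $(1-\gamma/2)^H$, so $\|\sqrt{\mathbb P'}-\sqrt{\mathbb P}\|_2^2\le H\gamma$. This gives the first bound. The second follows from the recursion

$$\|V'^\star_h-V^\star_h\|_\infty\le\|\xi\|_\infty+\|V'^\star_{h+1}-V^\star_{h+1}\|_\infty .$$

For the third, telescoping $V^\star$ gives $V'^\pi-V^{\pi^\star}=\langle d'^\pi,\xi-\mathrm{gap}\rangle$ and $\Delta(\pi)=\langle d^\pi,\mathrm{gap}\rangle$. Hence

$$V'^\pi-V^\pi-\langle d^\pi,\xi\rangle=\langle d'^\pi-d^\pi,\ \xi-\mathrm{gap}\rangle .$$

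The part involving $\xi$ is at most $2H^3\gamma$ in absolute value. Let $W\in[0,H^2]$ be the sum of the gaps along the trajectory, so $\mathbb EW=\Delta(\pi)$. Then

$$\big|\sqrt{\mathbb E'W}-\sqrt{\mathbb EW}\big|\le\big\|\sqrt W\,(\sqrt{\mathbb P'}-\sqrt{\mathbb P})\big\|_2\le\sqrt{H^3\gamma}.$$

The total error for $\pi$ is therefore at most

$$2\sqrt{H^3\gamma\,\Delta(\pi)}+3H^3\gamma\le\frac{\Delta(\pi)}{16}+19H^3\gamma\le\frac{\Delta(\pi)}{16}+\frac\eta{32}.$$

Adding the errors for $\pi$ and $\pi'$ completes the proof. ∎

Call $\xi$ *admissible* if every row has $\xi_x^2\le\gamma_\eta\sigma_x^2$ and $|\xi_x|\le\sigma_x^2/(2H)$. If $\xi$ satisfies the first condition, its *truncation* sets to zero the coordinates that violate the second. Each such coordinate has $|\xi_x|\le2H\xi_x^2/\sigma_x^2\le2H\gamma_\eta$. By (P2), truncation moves $\xi$ by at most $1/250$ in $\|\cdot\|_{(\eta)}$.

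**Lemma B.2 (Realizing a perturbation).** *Every admissible $\xi$ is the shift vector of an MDP $\mathcal M_\xi$ that is $\gamma_\eta$-close to $\mathcal M$. Its row laws $\nu^\xi_x$ have divergence at most $\xi_x^2/\sigma_x^2$ from $\nu_x$ in both directions. For admissible $\xi,\xi'$,*

$$\mathbb E_{\nu_x}\Big[\frac{d\nu_x^\xi}{d\nu_x}\,\frac{d\nu_x^{\xi'}}{d\nu_x}\Big]\le\exp(\xi_x\xi'_x/\sigma_x^2).$$

*Proof.* Rows with $\sigma_x=0$ are left unchanged. For the others, put $t=\xi_x/\sigma_x^2$, $X_1=R-r_x$ and $X_2=V^\star_{h+1}(S')-P_xV^\star_{h+1}$. Then $|tX_i|\le1/2$, and we define

$$\frac{d\nu^\xi_x}{d\nu_x}=(1+tX_1)(1+tX_2).$$

The reward stays in $[0,1]$ and independent of the next state. The mean of $X_1+X_2$ becomes $t\sigma_x^2=\xi_x$.

The displayed expectation equals $(1+tt'\,\mathbb EX_1^2)(1+tt'\,\mathbb EX_2^2)\le e^{tt'\sigma_x^2}$. Taking $t'=t$ and using $\mathrm{KL}\le\log(1+\chi^2)$ bounds $\mathrm{KL}(\nu^\xi_x\|\nu_x)$. The reverse direction follows from $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$.

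Finally, $\|\sqrt{P'_x}-\sqrt{P_x}\|_2^2$ is at most the divergence, hence at most $\gamma_\eta$. Also $|\xi_x|\le H\sqrt{\gamma_\eta}$. ∎

Fix $u\ge0$ and signs $z\in\{\pm1\}^{H\times S}$. Starting from $\Phi_{H+1}=0$, define the following for $h=H,\dots,1$, breaking ties by a fixed rule:

$$Q_{hsa}=-2\,\mathrm{gap}_{hsa}+P_{hsa}\Phi_{h+1},\qquad a_{hs}\in\arg\max_a\,(Q_{hsa}+3u_{hsa}),$$

$$\xi(z)_{hsa}=3z_{hs}u_{hsa}\,\mathbf 1\{a=a_{hs}\},\qquad \Phi_h(s)=\max_a\big(Q_{hsa}+\xi(z)_{hsa}\big).$$

Thus $\xi(z)$ perturbs only the optimistic action at each pair, and that action depends only on the signs at later stages.

**Lemma B.3 (Perturbing the optimistic action suffices).** *For uniform $z$, $\ \mathbb E\,G(\xi(z))\ge\mathbb E\,G(u\circ\zeta)$.*

*Proof.* **One state.** Given reals $Q_b$ and $u_b\ge0$, let $a$ maximize $Q_b+3u_b$. We claim that for every nondecreasing convex $\phi$ and a uniform sign $z$,

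$$\mathbb E\,\phi\Big(\max_b(Q_b+u_b\zeta_b)\Big)\le\mathbb E\,\phi\Big(\max_b\big(Q_b+3zu_b\mathbf 1\{b=a\}\big)\Big). \tag{12}$$

Normalize so that $Q_1=\max_bQ_b=0$. Let $\chi=\max_{b\ne1}(Q_b+u_b)$ be attained at $b=2$. The maximum on the left of (12) is at most $\max(u_1\zeta_1,\chi)$. This takes two equally likely values $X_+\ge X_-$, with

$$X_+=\max(u_1,\chi),\qquad X_++X_-=\max(0,\ u_1+\chi,\ 2\chi).$$

The maximum on the right takes two equally likely values $Y_+\ge Y_-$. Since $Q_2\le0$,

$$Y_+=\max_b(Q_b+3u_b)\ge3X_+\ge0 .$$

By weak majorization, (12) follows once $Y_++Y_-\ge X_++X_-$. There are two cases.

- If $a\ne1$, then $Y_-\ge0$, so $Y_++Y_-\ge3X_+\ge X_++X_-$.
- If $a=1$, then $Q_2+3u_2\le3u_1$. Hence $\chi\le u_1$ and $u_1+\chi\le\frac23(3u_1+Q_2)$. Also $Y_-\ge\max(-3u_1,Q_2)$. Therefore $Y_++Y_-\ge\max(0,\,3u_1+Q_2)\ge X_++X_-$.

**All states.** Both perturbations have mean zero, so the term $\langle d^{\pi^\star},\xi\rangle$ in $G$ does not affect either expectation. What remains is $\max_\pi\langle d^\pi,\xi-2\,\mathrm{gap}\rangle$. This is the optimal value of the MDP with transitions $P$ and rewards $\xi-2\,\mathrm{gap}$.

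Replace $u\circ\zeta$ by $\xi(z)$ one pair at a time, from stage $H$ down to stage $1$. When replacing the pair $(h,s)$, condition on the signs at all other pairs. Later stages have already been replaced, so the numbers $Q_{hs\cdot}$ are fixed and agree with the construction. No perturbation currently in place at another pair depends on the signs at $(h,s)$.

By the Bellman recursion, the optimal value is then a nondecreasing convex function of the value at $(h,s)$. So (12) shows that no replacement decreases the expectation. ∎
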